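# An Input-Sparsity-Time Proximal Method for Minimization and Variational Inequalities with Arbitrary Lipschitz Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental proximal methods minimize a sum of $m$ Lipschitz convex functions to error $\epsilon$ in about $m+\sqrt m\,\|\lambda\|_1R/\epsilon$ steps, where $\lambda$ lists the component Lipschitz parameters and $R$ is the diameter of the domain. We prove that in dimension $d$ the factor $\sqrt m$ can be replaced by $\sqrt d$, up to logarithms, without making the steps more expensive. The components are arbitrary Lipschitz convex functions with proximal access. They need not be smooth or come from a linear model. Under standard regularizers, a step touches only the coordinates on which its component depends. As a consequence, least absolute deviation and soft-margin support vector machines can be solved in input-sparsity time down to average error $\sqrt d/m$, in place of $1/\sqrt m$. The method also applies to strongly monotone generalized variational inequalities whose regularizer is such a sum. We further show that the exponent of $d$ cannot be lowered.

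## 1 Introduction

Variance-reduced and randomized primal-dual methods replace a pass over all $m$ components of a problem by a step involving only one. Still, the accuracy-dependent term in their complexity grows with $m$. For Lipschitz convex components with proximal access it grows as $\sqrt m$, which is unavoidable when the dimension is unrestricted [22].

Diakonikolas [9] gave a method for finite-sum variational inequalities whose leading term has no explicit dependence on $m$ and whose updates are sparse. It scales with $\|\lambda\|_{1/2}$, so the gain requires very uneven Lipschitz parameters. That work asks whether scaling with $\|\lambda\|_1$ is possible. On problems such as least absolute deviation, one of its examples, even that bound would retain a factor $\sqrt m$ from the diameter of the dual domain.

We study the underlying question: can the leading term be independent of the number of components, for every vector of Lipschitz parameters, while each step stays as cheap as one component? For sums of Lipschitz convex functions the answer is yes, at the price of a factor $\sqrt d$.

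### 1.1 Problem Setup

We consider the generalized Minty variational inequality (GMVI) of finding $x^*\in X$ with

$$\langle F(x),x-x^*\rangle+P(x)-P(x^*)\ge0\quad\forall x\in X,\qquad P(x):=\sum_{j=1}^m\phi_j(A_jx)+g(x).\tag{P}$$

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. We assume the following.

- Each $\phi_j:\mathbb R^{d_j}\to\mathbb R$ is convex and 1-Lipschitz in the Euclidean norm, and $\|A_jx\|_2\le L_j\|x\|$ with $L_j>0$. We write $f_j(x)=\phi_j(A_jx)$ and $\lambda=(L_1,\dots,L_m)$. Taking $A_j=L_jI$ covers every convex function that is $L_j$-Lipschitz in the Euclidean norm.
- The function $g$ is closed and $\gamma$-strongly convex, with $\gamma>0$. Its domain $X$ is compact, of diameter at most $R$. We can compute $\mathcal A(v):=\arg\min_x\{\langle v,x\rangle+g(x)\}$.
- The operator $F$ is monotone and $L$-Lipschitz on $X$. When $F=0$, (P) is the problem of minimizing $P$.

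An *access* to component $j$ evaluates $\phi_j$ or its proximal operator and multiplies by $A_j$ and $A_j^\top$. Its cost is $c_j\ge d_j+\mathrm{nnz}(A_j)$, and arithmetic is exact. We call $g$ *lazy-friendly* if it is coordinate separable with constant-time scalar minimization, or equals $\frac\gamma2\|x\|_2^2$ on a Euclidean ball centered at the origin.

Our error measure is

$$\mathrm{Gap}(x):=\langle F(x^*),x-x^*\rangle+P(x)-P(x^*)\ \ge\ \tfrac\gamma2\|x-x^*\|^2.$$

The inequality holds because $x^*$ minimizes $\langle F(x^*),\cdot\rangle+P$. For $F=0$, Gap is the optimality gap.

For differentiable $h$, let $D_h(x',x)=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle$. The notation $\widetilde O$ hides powers of $\log\Lambda$, where

$$\Lambda:=2md\Big(1+\frac{\|\lambda\|_1R}{\epsilon}+\frac{LR^2}{\epsilon}+\frac{\epsilon}{\gamma R^2}\Big).$$

### 1.2 Main Result

With probability at least $9/10$, our method finds a point with $\mathrm{Gap}\le\epsilon$. In expectation, it accesses component $j$

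$$\widetilde O\Big(1+L_j\sqrt{\frac{d}{\gamma\epsilon}}\Big)\tag{1}$$

times. Apart from logarithms, this count does not depend on the other components. If $F=0$ and $g$ is lazy-friendly, the expected running time is

$$\widetilde O\Big(d+\sum_jc_j+\sqrt{\frac{d}{\gamma\epsilon}}\,\sum_jc_jL_j\Big).\tag{2}$$

For Euclidean minimization without strong convexity, adding a quadratic with $\gamma=\epsilon/R^2$ gives a total of

$$\widetilde O\Big(m+\frac{\sqrt d\,\|\lambda\|_1R}{\epsilon}\Big)\tag{3}$$

steps. The second term is smaller than that of existing incremental methods by a factor $\sqrt{m/d}$. Theorem 2 shows that no bound of the form (3) holds with a smaller power of $d$.

### 1.3 Related Work

The rate $m+\sqrt m\,\|\lambda\|_1R/\epsilon$ is attained, up to logarithms, by accelerated dual coordinate and stochastic primal-dual methods [5, 20, 22]. Several such methods admit sparse updates [2, 21]. Variance reduction for general monotone operators has a similar dependence on $m$ [3].

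The closest earlier result is due to Agarwal et al. [1]. Using leverage scores, they replaced $\sqrt m$ by $\sqrt d$ for least squares and for scalar losses whose second derivative is bounded above and away from zero. They left more general problems open. We use neither leverage scores nor sketches, and we make no curvature assumption.

Interior point methods solve $\ell_1$ regression to high accuracy in time $\widetilde O(\sqrt d\,\mathrm{nnz}(A)+d^{2.5})$ [17] or $\widetilde O(md+d^{2.5})$ [4]. For components of constant dimension, time $\widetilde O(md+d^6\sqrt m)$ is known [18]. These bounds are preferable for very small $\epsilon$, but they are not nearly linear on sparse inputs. Lewis weight sampling for $\ell_1$ regression keeps a number of rows quadratic in the inverse accuracy [7]. Iterative refinement avoids this dependence for $\ell_p$ regression with $p\in(1,2]$ [13].

We borrow several ideas:

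- sampling at multiple resolutions, from multilevel Monte Carlo [11];
- resampling according to the current violations, from Clarkson's algorithm [6];
- using a subsample as a Bregman regularizer [12];
- the be-the-leader argument [15];
- filtering, from robust statistics [8, 10].

Our inner solver is a variant of known randomized primal-dual methods [5, 14, 16], combined with dual extrapolation [19]. Its lazy updates follow [9].

## 2 Multiscale Sampling with Filtered Minorants: Algorithm Description

For a sufficiently large absolute constant $C_0$, set

$$K=\lceil C_0\log\Lambda\rceil,\qquad\sigma=\frac1{440K^2},\qquad T=\frac{22K}{\sigma^2},\qquad\eta=\frac1{12T}.$$

We write "poly" for a quantity bounded by a fixed power of $K\Lambda$. We take $C_0$ large enough that each such quantity below is at most $2^K$.

**Minorants.** A *minorant* of $f_j$ is a function $\ell_j(x)=\ell(A_jx)$, where $\ell\le\phi_j$ is affine. Its *residual* $\psi_j=f_j-\ell_j$ is nonnegative and convex. It is 2-Lipschitz as a function of $A_jx$, since the slope of $\ell$ has norm at most one.

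Minorants serve as control variates. The method runs in phases, and a phase with parameter $\Gamma$ starts from minorants satisfying

$$\sum_j\psi_j(x^*)\le\Gamma.\tag{4}$$

Its task is to halve $\Gamma$.

**Smoothing.** Call $u=(\kappa\psi-\theta)_+$ *admissible* if $\psi$ is a residual of some $f_j$, $\kappa\in[0,1]$ and $\theta\ge0$. Let $\mathcal M_\nu\chi(z)=\min_{z'}\{\chi(z')+\|z-z'\|_2^2/(2\nu)\}$ denote the Moreau envelope. For a $G$-Lipschitz convex $\chi$, it is $1/\nu$-smooth and lies between $\chi-\nu G^2/2$ and $\chi$.

The *$\delta$-smoothing* of $u$ is

$$\tilde u=\big(\mathcal M_\delta(\cdot)_+\big)\big(\kappa\,\mathcal M_{\delta/4}\psi-\theta\big),$$

with the inner envelope taken in the variable $A_jx$. It is convex, $2L_j$-Lipschitz and $(8L_j^2/\delta)$-smooth, and it satisfies

$$\max\{0,u-\delta\}\le\tilde u\le u.$$

Its value and gradient take $O(1)$ accesses to compute.

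**Sparsifiers.** Take at most $2m$ admissible functions $u_i$ and *caps* $w_i\ge\eta\Gamma/(2m)$. Let $\tilde u_i$ be the $(\eta w_i)$-smoothing of $u_i$. Their *sparsifier* is

$$S=\sum_i\frac{\xi_i}{p_i}\tilde u_i,\qquad p_i=\min\Big\{1,\frac{w_i}{b}\Big\},\qquad b=\frac{\eta^2\Gamma}{2dK},$$

where the $\xi_i$ are independent Bernoulli variables with means $p_i$. A larger cap requires more frequent sampling but permits more smoothing. The two effects cancel in the cost of an accelerated method, which is the source of (1).

**The stabilizer.** A sparsifier is reliable only below its caps, so we must keep residuals from growing abruptly. Given $2m$ scaled residuals $u_i$, let $\theta_k=2^k\eta\Gamma/(2m)$ for $0\le k<K$. Let $S^{(k)}$ be a sparsifier of the functions $(u_i-\theta_k)_+$ with all caps equal to $\theta_k$. The *stabilizer* is $\Omega=5\sum_kS^{(k)}$.

Algorithm 1 follows the regularized leader on a sequence of fresh sparsifiers. Its optional inputs reward it for finding points at which a second family of minorants is loose.

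> **Algorithm 1 (Lead).**
>
> **Input:** $\Gamma$, minorants $\ell_j$ with residuals $\psi_j$, and a probability vector $\pi$.
>
> **Optional input:** minorants $\ell_j^+$ with residuals $\psi_j^+$, weights $\kappa\in[0,\sigma]^m$, and a smooth convex function $E\ge0$. The defaults are $\ell^+=\ell$, $\kappa=0$, $E=0$.
>
> 1. Draw a stabilizer $\Omega$ for the $2m$ functions $\psi_j$ and $\kappa_j\psi_j^+$. Set $H_0=\Omega$. Interpret $\psi_j(x_0)$ and $\psi_j^+(x_0)$ as zero.
> 2. For $t=1,\dots,T$:
>    - Set $I_{t,j}=\mathbf 1[\psi_j^+(x_{t-1})\le\sigma\Gamma\pi_j]$ and $\kappa_{t,j}=\kappa_jI_{t,j}$.
>    - Draw a sparsifier $S_t$ of the functions $(1-\kappa_{t,j})\psi_j$, with caps $w_{t,j}=4\psi_j(x_{t-1})+\Gamma(\pi_j+1/m)$.
>    - Set $h_t=\sum_j\big[(1-\kappa_{t,j})\ell_j+\kappa_{t,j}\ell_j^+\big]+S_t+E+g$.
>    - Let $x_t$ approximately solve the GMVI with operator $F$ and function $H_{t-1}+\Omega/T+h_t$.
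>    - Set $H_t=H_{t-1}+\Omega/T+h_t+\langle F(x_t),\cdot\rangle$.

The function $H_t$ equals $tg$ plus a smooth convex function $\widehat H_t$. We solve the subproblems accurately enough that

$$H_t(x)\ge H_t(x_t)+D_{\widehat H_t}(x,x_t)-\varepsilon_t\quad\forall x\in X,\qquad\mathbb E\varepsilon_t\le\eta\Gamma.\tag{5}$$

Appendix A gives the solver.

Algorithm 1 produces an accurate point, but the next phase needs accurate minorants. Tangents taken at that point turn out to be nearly tight at $x^*$ for most components. The few exceptions can have very large residuals, and we cannot identify them directly because $x^*$ is unknown. Algorithm 2 exposes them by gradually increasing the reward, lowers their weights, and repeats on the weight that remains.

> **Algorithm 2 (Main method).**
>
> 1. Choose $x^{\rm init}\in X$. Let $\ell_j$ be the tangent of $\mathcal M_{L_jR}\phi_j$ at $A_jx^{\rm init}$. Set $\Gamma=\max\{3\|\lambda\|_1R,\epsilon\}$.
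> 2. While $\Gamma>\epsilon$:
>    - Set $\rho=(1,\dots,1)$ and $\ell'_j=0$.
>    - Repeat $K$ times, stopping early if $\rho=0$:
>      - *(Propose.)* Run Lead with $\pi=\rho/\|\rho\|_1$ and default options. Draw $\tau$ uniformly from $\{1,\dots,T\}$. Let $\ell_j^+$ be $\ell_j$ plus the tangent at $x_T$ of the $(\eta w_{\tau,j})$-smoothing of $\psi_j$. Set $E=D_{S_\tau}(\cdot,x_T)$.
>      - *(Filter.)* Set $y^0=\rho$. For $s=1,\dots,K$, run Lead with $\pi$, $\ell^+$, $E$ and $\kappa=\beta_sy^{s-1}$, where $\beta_s=2^{s-K}\sigma$. Set $y_j^s=y_j^{s-1}\cdot\frac1T\sum_tI_{t,j}$.
>      - *(Accept.)* Set $\ell'_j\leftarrow\ell'_j+y_j^K\ell_j^+$ and $\rho\leftarrow\rho-y^K$.
>    - Set $\ell_j\leftarrow\ell'_j+\rho_j\ell_j$ and $\Gamma\leftarrow\Gamma/2$.
> 3. Run Lead with uniform $\pi$ and default options. Return $\bar x=\frac1T\sum_tx_t$.

## 3 Convergence Analysis

We first record a deterministic bound. Initially $\psi_j\le3L_jR$ on $X$, so (4) holds. A proposed residual satisfies $\psi_j^+(x_T)\le\psi_j(x_T)$, and hence $\sup_X\psi_j^+\le\sup_X\psi_j+2L_jR$. Updated minorants are convex combinations of old and proposed ones. There are at most $K$ phases, and $\Gamma\ge\epsilon/2$ throughout. Therefore every residual that appears is at most $\mathrm{poly}\cdot\Gamma$ on $X$.

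### 3.1 Sampling Estimates

**Lemma 1.** *Every sparsifier $S$ has the following properties.*

*(a) For each fixed $x$, $\mathbb ES(x)\le\sum_iu_i(x)$.*

*(b) There is a random variable $Z\ge0$ with $\mathbb EZ\le\eta\Gamma$ such that, simultaneously for all $x,x'\in X$,*

$$S(x')\ge(1-\eta)\sum_i\min\{\tilde u_i(x'),w_i\}-Z,\tag{6}$$

$$D_S(x',x)\ge(1-\eta)\sum_i\min\{D_{\tilde u_i}(x',x),w_i\}-Z.\tag{7}$$

*(c) If $u_i$ comes from component $j$, then $\xi_i\tilde u_i/p_i$ is $M_i$-smooth, where $\mathbb E\sqrt{M_i}\le4L_j\sqrt{dK/(\eta^3\Gamma)}$.*

*Proof.* Part (a) follows from $\tilde u_i\le u_i$. For (c),

$$\mathbb E\sqrt{M_i}=p_i\sqrt{\frac{8L_j^2}{p_i\eta w_i}}\le L_j\sqrt{\frac8{\eta b}}.$$

For (b), fix numbers $e_i\in[0,w_i]$ and put $X_i=\xi_ie_i/p_i$ and $\alpha=\eta/b$. If $p_i=1$, then $X_i=e_i$. Otherwise $0\le X_i\le b$, so $\mathbb Ee^{-\alpha X_i}\le1-\alpha e_i+\alpha^2be_i/2$. In both cases $\mathbb Ee^{-\alpha X_i}\le e^{-\alpha(1-\eta)e_i}$. Thus

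$$W:=(1-\eta)\sum_ie_i-\sum_iX_i\qquad\text{satisfies}\qquad\mathbb Ee^{\alpha W}\le1.$$

Now let $e_i$ be the capped quantities in (6) or (7). Since $1/p_i\le2m$ and $w_i\ge\eta\Gamma/(2m)$, the resulting $W$ is $(\mathrm{poly}\cdot\Gamma/R)$-Lipschitz in $(x,x')$. A net of $X\times X$ of size $N\le\mathrm{poly}^{2d}$ therefore approximates both suprema within $\eta\Gamma/2$. By Jensen's inequality, the expected maximum of zero and these $2N$ variables is at most

$$\alpha^{-1}\log(1+2N)\le bdK/\eta=\eta\Gamma/2.$$

Finally, the left sides of (6) and (7) are at least $\sum_iX_i$. ∎

The next lemma shows that the stabilizer pays for residuals that outgrow their caps.

**Lemma 2.** *Let $\Omega$ be a stabilizer for $u_1,\dots,u_{2m}$, and let $U=\sum_iu_i$. Then $\mathbb E\Omega(x^*)\le5KU(x^*)$. Moreover, there is $Z_\Omega\ge0$ with $\mathbb EZ_\Omega\le7K\eta\Gamma$ such that, for all $x,x'\in X$,*

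$$\Omega(x')\ge U(x')-Z_\Omega,\qquad D_\Omega(x',x)\ge\sum_i\big(u_i(x')-4u_i(x)\big)_+-Z_\Omega.$$

*Proof.* The expectation bound follows from Lemma 1(a).

Consider an index with $u_i(x')\ge\max\{4u_i(x),2\theta_0\}$. By the deterministic bound on residuals, some $k<K$ satisfies $2\theta_k\le u_i(x')<4\theta_k$. Let $\tilde u$ be the smoothing of $(u_i-\theta_k)_+$ used in $S^{(k)}$. Because $u_i(x)<\theta_k$, the nonnegative function $\tilde u$ vanishes at $x$, and so does its gradient. Hence

$$D_{\tilde u}(x',x)=\tilde u(x')\ge(1-\eta)\theta_k.$$

This index contributes at least $(1-\eta)^2\theta_k\ge u_i(x')/5$ to the right side of (7) at level $k$.

All remaining indices contribute at most $2m\cdot2\theta_0=2\eta\Gamma$ to the sum in the lemma. The second inequality follows with $Z_\Omega=5\sum_kZ^{(k)}+2\eta\Gamma$, where $Z^{(k)}$ is the variable of Lemma 1 for $S^{(k)}$. The first follows in the same way from (6), applied to all indices with $u_i(x')\ge2\theta_0$. ∎

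### 3.2 Gap Estimate and Main Convergence Result

One estimate covers every use of Algorithm 1. All terms on its left side are nonnegative.

**Lemma 3.** *Let $U=\sum_j(\psi_j+\kappa_j\psi_j^+)$. If the possibly random inputs of Lead satisfy $\mathbb EU(x^*)\le2\Gamma$, then*

$$\mathbb E\,\frac1T\sum_{t=1}^T\Big[\mathrm{Gap}(x_t)+E(x_t)+\sum_j\kappa_{t,j}\psi_j^+(x^*)+D_{S_t}(x^*,x_T)+\eta\|w_t\|_1\Big]\le\mathbb EE(x^*)+5\sigma^2\Gamma.$$

*Proof.* Define

$$N_t=\sum_j\big(\psi_j(x_t)-4\psi_j(x_{t-1})\big)_+,\qquad N_t^+=\sum_j\kappa_j\big(\psi_j^+(x_t)-4\psi_j^+(x_{t-1})\big)_+.$$

Let $Z_t$ be the variable of Lemma 1 for $S_t$. By (6), the smoothing error, and the choice of caps,

$$S_t(x_t)\ge\sum_j(1-\kappa_{t,j})\psi_j(x_t)-N_t-2\eta\|w_t\|_1-Z_t.$$

The definition of $I_{t,j}$ and the bound $\kappa_j\le\sigma$ give $\sum_j\kappa_{t,j}\psi_j^+(x_t)\le N_t^++4\sigma^2\Gamma$. We also have the identity

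$$(1-\kappa_{t,j})(\ell_j+\psi_j)+\kappa_{t,j}\ell_j^+=f_j-\kappa_{t,j}\psi_j^+.\tag{8}$$

Together, these yield

$$h_t(x_t)\ge P(x_t)+E(x_t)-N_t-N_t^+-4\sigma^2\Gamma-2\eta\|w_t\|_1-Z_t.\tag{9}$$

Next, (5) and Lemma 2 give

$$H_{t-1}(x_t)\ge H_{t-1}(x_{t-1})+N_t+N_t^+-Z_\Omega-\varepsilon_{t-1}.\tag{10}$$

For $t=1$, this holds with the conventions $H_0(x_0)=\varepsilon_0=0$, by the first inequality of Lemma 2.

Add (9), (10) and $\Omega(x_t)/T\ge(U(x_t)-Z_\Omega)/T$. The terms $N_t$ and $N_t^+$ cancel. Since $\sum_t\|w_t\|_1\le4\sum_tU(x_t)+2T\Gamma$ and $1/(4T)=3\eta$, we have

$$\frac1T\sum_tU(x_t)\ge3\eta\sum_t\|w_t\|_1-\frac\Gamma2.$$

Sum over $t$, and apply (5) once more with $t=T$ and $x=x^*$. This gives

$$\begin{aligned}H_T(x^*)\ge{}&\sum_t\Big[\langle F(x_t),x_t\rangle+P(x_t)+E(x_t)+D_{S_t}(x^*,x_T)+\eta\|w_t\|_1\Big]\\&-4T\sigma^2\Gamma-\frac\Gamma2-\sum_t(2Z_\Omega+Z_t+\varepsilon_t).\end{aligned}$$

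In the other direction, $x^*$ is deterministic and each $S_t$ is drawn after its caps and weights are fixed. Lemma 1(a), Lemma 2 and (8) imply

$$\mathbb EH_T(x^*)\le20K\Gamma+\mathbb E\sum_t\Big[\langle F(x_t),x^*\rangle+P(x^*)+E(x^*)-\sum_j\kappa_{t,j}\psi_j^+(x^*)\Big].$$

By monotonicity, $\langle F(x_t),x_t-x^*\rangle+P(x_t)-P(x^*)\ge\mathrm{Gap}(x_t)$. Combine the two bounds and divide by $T$. The remaining error is at most

$$4\sigma^2\Gamma+\frac{(20K+1/2)\Gamma}{T}+16K\eta\Gamma\le4\sigma^2\Gamma+\frac{22K\Gamma}{T}=5\sigma^2\Gamma.\qquad∎$$

In the next two lemmas we condition on the history before one repetition of Propose and Filter, and we assume (4). The first says that wherever $E$ is small, most of the proposed minorants are nearly tight.

**Lemma 4.** *After Propose, $\mathbb EE(x^*)\le5\sigma^2\Gamma$. There is also $Y\ge0$ with $\mathbb EY\le6\sigma^2\Gamma$ such that*

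$$\sum_j\min\{\psi_j^+(x),\Gamma\pi_j\}\le2E(x)+Y\qquad\forall x\in X.\tag{11}$$

*Proof.* Lemma 3 with default options gives

$$\mathbb E\big[D_{S_\tau}(x^*,x_T)+\eta\|w_\tau\|_1\big]\le5\sigma^2\Gamma,$$

which proves the first claim. Let $\tilde\psi_j$ be the smoothing used in $S_\tau$. By construction,

$$\psi_j^+(x)\le D_{\tilde\psi_j}(x,x_T)+\eta w_{\tau,j}.$$

Since $w_{\tau,j}\ge\Gamma\pi_j$, inequality (7) implies (11) with $Y=2Z_\tau+\eta\|w_\tau\|_1$. The index $\tau$ is independent of the run, so $\mathbb EZ_\tau\le\eta\Gamma\le\sigma^2\Gamma/2$. ∎

The filter turns this bound on capped residuals into a bound on the residuals themselves.

**Lemma 5.** *After Filter, $0\le y^K\le\rho$, and*

$$\mathbb E\sum_jy_j^K\psi_j^+(x^*)\le10\sigma\Gamma,\qquad\mathbb E\|\rho-y^K\|_1\le\tfrac12\|\rho\|_1.$$

*Proof.* The weights stay nonnegative and never increase. Let $G_s=\mathbb E\sum_jy_j^s\psi_j^+(x^*)$. We prove by induction that $\beta_sG_{s-1}\le\Gamma$.

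For $s=1$, this follows from $G_0\le\mathrm{poly}\cdot\Gamma$. If it holds at stage $s$, that stage satisfies $\mathbb EU(x^*)\le2\Gamma$. Lemmas 3 and 4 then give

$$\mathbb E\,\frac1T\sum_tE(x_t)+\beta_sG_s\le10\sigma^2\Gamma.\tag{12}$$

Hence $\beta_{s+1}G_s\le20\sigma^2\Gamma\le\Gamma$, completing the induction. As $\beta_K=\sigma$, inequality (12) also gives $G_K\le10\sigma\Gamma$.

If $I_{t,j}=0$, then $t\ge2$ and $\min\{\psi_j^+(x_{t-1}),\Gamma\pi_j\}\ge\sigma\Gamma\pi_j$. Using $y_j^{s-1}\le\|\rho\|_1\pi_j$ and (11), we obtain

$$\|y^{s-1}-y^s\|_1\le\frac{\|\rho\|_1}{T}\sum_{t=2}^T\frac{2E(x_{t-1})+Y}{\sigma\Gamma}.$$

By (12) and Lemma 4, the expectation is at most $26\sigma\|\rho\|_1$. Sum over the $K$ stages and use $26K\sigma\le1/2$. ∎

**Theorem 1 (Main Theorem).** *With probability at least $9/10$, Algorithm 2 returns $\bar x$ with $\mathrm{Gap}(\bar x)\le\epsilon$, and hence $\|\bar x-x^*\|^2\le2\epsilon/\gamma$. The expected number of accesses to component $j$ is bounded by (1). The expected number of evaluations of $F$ and $\mathcal A$, and of operations on vectors in $\mathbb R^d$, is*

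$$\widetilde O\Big(m+\frac L\gamma+\|\lambda\|_1\sqrt{\frac d{\gamma\epsilon}}\Big).$$

*If $F=0$ and $g$ is lazy-friendly, the expected running time is bounded by (2).*

*Proof.* **Accuracy.** Condition on the start of a phase at which (4) holds. By Lemma 5, its final weights satisfy $\mathbb E\|\rho\|_1\le m2^{-K}\le\sigma$. The new residual of component $j$ is $\rho_j\psi_j$ plus the accepted terms $y_j^K\psi_j^+$. The expected sum of the new residuals at $x^*$ is therefore at most

$$\sigma\Gamma+10K\sigma\Gamma\le11K\sigma\Gamma.$$

By Markov's inequality, (4) fails for the next phase with probability at most $22K\sigma$. Over all phases, the failure probability is at most $22K^2\sigma=1/20$.

If (4) holds at the end, Lemma 3 and convexity of Gap give $\mathbb E\,\mathrm{Gap}(\bar x)\le5\sigma^2\epsilon$. A final application of Markov's inequality proves the first claim.

**Cost.** There are $O(K^3)$ calls to Lead. Each draws $K+T$ sparsifiers, makes $O(T)$ passes over the components, and solves $T$ subproblems. Apply Lemma 6 of Appendix A to subproblem $t$ divided by $t$, with tolerance $\eta\Gamma/t$. This gives (5).

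After this division, the smooth part is an affine function plus at most $K+T+1$ sparsifiers, each with coefficient at most 10. By Lemma 6, a term with smoothness $M_i$ is evaluated $\widetilde O(1+\sqrt{M_i/\gamma})$ times in expectation. Component $j$ supplies at most two terms to each sparsifier. Lemma 1(c), which holds for every history, and $\Gamma\ge\epsilon/2$ now give (1).

Summing over $j$ bounds the iteration count in Lemma 6. The lazy implementation in Appendix A gives (2). ∎

### 3.3 The Dependence on the Dimension

The following is a direct-sum version of the alternating chain construction of [22]. We use separate coordinate blocks to keep the dimension small.

**Theorem 2.** *Fix $c\in(0,1/2]$. No randomized algorithm minimizes every sum $\sum_jf_j$ over a Euclidean ball of diameter $R$ to error $\epsilon$, with probability $9/10$, using an expected*

$$\widetilde O\big(m+d^{1/2-c}\|\lambda\|_1R/\epsilon\big)$$

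*accesses.*

*Proof.* For a large integer $B$, let

$$k=\lceil B^{c/4}\rceil,\qquad a=k^{-1/2},\qquad\delta=\frac a{2k},\qquad q=\lceil72\delta^{-2}\log(40Bk^2)\rceil.$$

Use $B$ blocks, each consisting of $k$ groups of $q$ coordinates. Within a block, let $v_i$ have independent entries $\pm q^{-1/2}$ on group $i$ and zeros elsewhere. Define the links

$$\chi_1(z)=a-\langle v_1,z\rangle,\qquad\chi_i(z)=\langle v_{i-1}-v_i,z\rangle-\delta\quad(2\le i\le k).$$

Each block has two components. The first is the maximum of $0$, $4(\|z\|_2-1)$ and the odd links. The second uses the even links. Both are 4-Lipschitz and vanish at the unit vector $a\sum_iv_i$. The minimum of the whole sum over the ball of radius $\sqrt B$ is thus zero. When $\|z\|_2>3$, the norm term exceeds every link.

Consider an algorithm making at most $Bk/2$ accesses. Simulate it by answering the $r$-th access to a block using only links $1,\dots,r$. Let $p$ be the returned proximal point, or the query point for a value query.

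Because the links alternate, the omitted links of the queried component involve only vectors on which $p$ does not depend. For such a vector, Hoeffding's inequality gives

$$\Pr\big[\|p\|_2\le3,\ |\langle v_i,p\rangle|\ge\delta/2\big]\le2e^{-q\delta^2/72}.$$

The same bound applies to $v_k$ and the output in any block accessed fewer than $k$ times. With probability at least $9/10$, none of these events occurs. Each true component then agrees with its truncation at $p$ and dominates it elsewhere, so all simulated answers are correct.

If a block contributes at most $\delta/2$ to the objective at $z$, then $\|z\|_2\le3$ and

$$\langle v_k,z\rangle\ge a-\tfrac32k\delta=a/4\ge\delta/2.$$

At least $B/2$ blocks were accessed fewer than $k$ times, so the error exceeds $\epsilon:=B\delta/4$.

Here $m=2B$, $d=\widetilde O(Bk^4)$ and $\|\lambda\|_1R/\epsilon=O(\sqrt B\,k^{3/2})$. The claimed expected cost is $\widetilde O(B+B^{1-c}k^{7/2})=o(Bk)$. Stopping such an algorithm after $Bk/2$ accesses changes its success probability by $o(1)$, a contradiction. ∎

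## 4 Examples

### 4.1 Least Absolute Deviation

Consider minimizing $\|Ax-b\|_1$ over $\|x\|_2\le R$, where $A\in\mathbb R^{m\times d}$ has rows $a_j$ and no zero rows or columns. Theorem 1 gives expected running time

$$\widetilde O\Big(\mathrm{nnz}(A)+\frac{\sqrt d\,R}{\epsilon}\sum_j\mathrm{nnz}(a_j)\|a_j\|_2\Big).$$

For unit rows, this is $\widetilde O\big(\mathrm{nnz}(A)(1+\sqrt d\,R/\epsilon)\big)$. Stochastic primal-dual methods with sparse updates [2, 21] have $\sqrt m$ in place of $\sqrt d$. The bound in [9] is $O\big(\mathrm{nnz}(A)+\|\mathrm{vec}(A)\|_{1/2}(m+R^2)/\epsilon\big)$, and $\|\mathrm{vec}(A)\|_{1/2}\ge m^2$ for unit rows.

In particular, the sum of $m$ absolute residuals can be minimized to additive error $\sqrt d\,R$ in input-sparsity time, however large $m$ is. The same holds for quantile regression.

### 4.2 Support Vector Machines

For $\|a_j\|_2\le1$ and labels $b_j\in\{\pm1\}$, consider

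$$\min_x\ \frac1m\sum_j\big(1-b_j\langle a_j,x\rangle\big)_++\frac\gamma2\|x\|_2^2.$$

The solution lies in the ball of radius $1/\gamma$, which we take as $X$. With $s=\mathrm{nnz}(A)/m$, the expected running time is

$$\widetilde O\big(\mathrm{nnz}(A)+s\sqrt{d/(\gamma\epsilon)}\big).$$

Accelerated dual coordinate ascent [20] takes $\widetilde O(m+\sqrt{m/(\gamma\epsilon)})$ steps. For $\gamma=1/m$ and $\epsilon=d/m$, its bound amounts to $\sqrt{m/d}$ passes over the data, whereas ours is polylogarithmic.

### 4.3 Components of High Dimension

The dimensions $d_j$ do not appear in (1). Consider a two-stage stochastic program with $m$ scenarios, $d$ first-stage variables and $G$-Lipschitz convex recourse functions. A proximal access solves one regularized scenario problem, and $\|\lambda\|_1=G$ for any scenario probabilities. Thus $\widetilde O(m+\sqrt d\,GR/\epsilon)$ scenario solves suffice. Each is accompanied by $O(1)$ vector operations and projections onto the first-stage set.

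Similarly, consider a sum of $m$ submodular functions with values in $[-1,1]$ on a ground set of size $d$. Their Lovász extensions are $O(1)$-Lipschitz, the domain $[0,1]^d$ has diameter $\sqrt d$, and a proximal access is a projection onto one base polytope. Additive error $\epsilon m$ is reached with $\widetilde O(m+d/\epsilon)$ projections. The other work per projection is proportional to the support size of that function.

## 5 Conclusion

For sums of Lipschitz convex functions, the accuracy-dependent cost of an incremental proximal method need not grow with the number of components. It can scale with $\sqrt d\,\|\lambda\|_1$ while retaining sparse updates, and the exponent of $d$ is the best possible for a bound of this form.

The result has limitations. The logarithmic factors are large, and the method is not practical as stated. The minorants are nearly tight at $x^*$, but we do not prove that they form a dual certificate. Accordingly, for $F\ne0$ we bound the distance to the solution under strong convexity, and not the supremum gap. Our argument also uses the convexity of the individual components, so it does not address the question of [9] for sums of general operators.

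## References

1. N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, A. Sidford. Leverage score sampling for faster accelerated regression and ERM. ALT, 2020.
2. A. Alacaoglu, V. Cevher, S. J. Wright. On the complexity of a practical primal-dual coordinate method. arXiv:2201.07684.
3. A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
4. J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC, 2021.
5. A. Chambolle, M. J. Ehrhardt, P. Richtárik, C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim., 2018.
6. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
7. M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
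8. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
9. J. Diakonikolas. A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv:2411.00979.
10. Y. Dong, S. B. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.
11. M. B. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
12. H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
13. A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. STOC, 2024.
14. Y. Jin, A. Sidford, K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. COLT, 2022.
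15. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
16. G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.
17. Y. T. Lee, A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. FOCS, 2015.
18. Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003.
19. Y. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. Math. Program., 2007.
20. S. Shalev-Shwartz, T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. Math. Program., 2016.
21. C. Song, C. Y. Lin, S. J. Wright, J. Diakonikolas. Coordinate linear variance reduction for generalized linear programming. NeurIPS, 2022.
22. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

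## Appendix A: The Inner Solver and Its Lazy Implementation

**Lemma 6.** *Let $h=\langle c,\cdot\rangle+\sum_ih_i$, where each $h_i$ is convex and $M_i$-smooth on $\mathbb R^d$, with $M_i>0$. Put*

$$r_i=1+\sqrt{2M_i/\gamma},\qquad Q=2+\frac{2L}\gamma+\sum_ir_i,\qquad M=L+\sum_iM_i.$$

*For any $\varepsilon_0>0$, one can compute $\hat x\in X$ such that*

$$\langle F(\hat x)+\nabla h(\hat x),x-\hat x\rangle+g(x)-g(\hat x)\ge-\varepsilon\quad\forall x\in X,\qquad\mathbb E\varepsilon\le\varepsilon_0.$$

*This takes two evaluations of $\nabla h$ and $O\big(Q\log(2+M/\gamma+MR^2/\varepsilon_0)\big)$ iterations. Each iteration evaluates $\nabla h_i$ with probability $r_i/Q$, and evaluates $F$ and $\mathcal A$ twice.*

*Proof.* Let $G=F+\nabla h$, $B_k=(1-1/Q)^{-k}$ and $b_k=B_k-B_{k-1}=B_k/Q$. Maintain points $z_i$, initially all equal to some $x_0\in X$, and the vector $v=c+\sum_i\nabla h_i(z_i)$. Set $\zeta_0=G(x_0)$, and write $\bar x_k=\mathcal A(\zeta_k/B_k)$.

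Iteration $k$ computes

$$x_k=\mathcal A\Big(\frac{\zeta_{k-1}+b_k(v+F(\bar x_{k-1}))}{B_k}\Big).$$

Define $z_i^+=z_i+(x_k-z_i)/r_i$ and $\Delta_i=\nabla h_i(z_i^+)-\nabla h_i(z_i)$. Draw $i$ with probability $r_i/Q$, set

$$\zeta_k=\zeta_{k-1}+b_k\big(v+F(x_k)+Q\Delta_i/r_i\big),$$

and update $z_i\leftarrow z_i^+$ and $v\leftarrow v+\Delta_i$. With the remaining probability, no index is drawn and the terms involving $i$ are omitted.

Let $x^\circ$ be the exact solution, and define

$$V_k=\langle\zeta_k,x^\circ\rangle+B_kg(x^\circ)-\min_x\{\langle\zeta_k,x\rangle+B_kg(x)\}\ \ge\ \frac{\gamma B_k}2\|\bar x_k-x^\circ\|^2.$$

Strong convexity in the definitions of $x_k$ and $\bar x_{k-1}$ gives

$$\begin{aligned}V_k-V_{k-1}\le{}&\langle\zeta_k-\zeta_{k-1},x^\circ-x_k\rangle+b_k\big(g(x^\circ)-g(x_k)\big)-\frac{\gamma B_{k-1}}2\|x_k-\bar x_{k-1}\|^2\\&+\frac{b_k^2}{2\gamma B_k}\big\|F(x_k)-F(\bar x_{k-1})+Q\Delta_i/r_i\big\|_*^2.\end{aligned}$$

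Split the last square using $\|u+u'\|_*^2\le2\|u\|_*^2+2\|u'\|_*^2$. Since $Q\ge\max\{2,2L/\gamma\}$, the negative term absorbs the part involving $F$. Next use $g(x^\circ)-g(x_k)\le\langle G(x^\circ),x_k-x^\circ\rangle$ and monotonicity of $F$. Taking the expectation over the draw, we get

$$\mathbb E_k[V_k-V_{k-1}]\le b_k\sum_i\Big[\frac{\|\Delta_i\|_*^2}{\gamma r_i}-\langle\nabla h_i(z_i^+)-\nabla h_i(x^\circ),x_k-x^\circ\rangle\Big].$$

Write $e_i=D_{h_i}(z_i,x^\circ)$ and $e_i^+=D_{h_i}(z_i^+,x^\circ)$. We have $x_k=z_i^++(r_i-1)(z_i^+-z_i)$. By the three-point identity and smoothness, the inner product above is at least

$$e_i^++(r_i-1)\Big(e_i^+-e_i+\frac{\|\Delta_i\|_*^2}{2M_i}\Big).$$

The squared terms cancel because $r_i(r_i-1)\ge2M_i/\gamma$. The expected change of $B_k\sum_ie_i$ in this iteration is exactly $b_k\sum_i[e_i^++(r_i-1)(e_i^+-e_i)]$. Hence $V_k+B_k\sum_ie_i$ is a supermartingale. Its initial value is at most $\frac32MR^2$, so

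$$\mathbb E\|\bar x_k-x^\circ\|^2\le\frac{3MR^2}{\gamma B_k}.$$

Return $\hat x=\mathcal A(G(\bar x_k))$. The map $\mathcal A$ is $1/\gamma$-Lipschitz and $x^\circ=\mathcal A(G(x^\circ))$. The claim therefore holds with

$$\varepsilon=R\|G(\hat x)-G(\bar x_k)\|_*\le RM(1+M/\gamma)\|\bar x_k-x^\circ\|,$$

whose expectation is at most $\varepsilon_0$ after the stated number of iterations. ∎

**Lazy updates.** Suppose $F=0$. Store $v$ and $u=\zeta_k-B_kv$, so that the next iterate is $\mathcal A(v+u/B_{k+1})$. When term $i$ from component $j$ is drawn, both vectors change by multiples of $\Delta_i$, which is supported on the nonzero columns of $A_j$. It suffices to store $A_jz_i$ in place of $z_i$, together with the last gradient of that term.

If $g$ is separable, each needed coordinate of the iterate is computed in constant time. If $g$ is a quadratic on a ball, the iterate is a scalar multiple of $v+u/B_{k+1}$. The scalar is obtained by maintaining $\|u\|_2^2$, $\|v\|_2^2$ and $\langle u,v\rangle$. An iteration thus costs $\widetilde O(c_j)$, and each subproblem has an additional cost of $\widetilde O(d+\sum_jc_j)$.
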